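# The exact rate and the limit laws of Willekens' estimator of convolution tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willekens (1987) estimated the ratio of a convolution tail to the underlying tail by a U-statistic evaluated at the $(k+1)$-th largest of $n$ observations, where $k\to\infty$ and $k/n\to0$. He stated a normal limit at rate $\sqrt k$. We show that for subexponential densities the limit at that rate is zero, and we find the true behaviour. Under derivative bounds on the density and its convolution power, the statistic is asymptotically normal at rate $k/s_n$ whenever an explicit sequence $s_n$ tends to infinity. Under one more derivative condition, contained in the assumptions used by Willekens, this proviso is necessary, and we identify the limit laws for bounded $s_n$. For regularly varying densities with tail index above one and small $k$, the limit is stable. Strong consistency holds for every continuous subexponential distribution once $k/\log\log n\to\infty$.

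**Keywords and Phrases:** subexponential distributions, U-statistics, intermediate order statistics, strong consistency, asymptotic normality, shot noise.

## 1. Introduction

Throughout, $F$ is a continuous distribution function (d.f.) with $F(0)=0$ and $\bar F(x)=1-F(x)>0$ for all $x$. We fix an integer $m\ge2$, write $F^{*m}$ for the $m$-th convolution power, and put
$$R(x)=\overline{F^{*m}}(x)/\bar F(x).$$
If $F$ has a density $f$, then $f_j$ is the density of $F^{*j}$ and $h=f/\bar F$ is the hazard rate.

**Definition 1.1.** $F$ is subexponential ($F\in\mathcal S$) if $R(x)\to m$ as $x\to\infty$.

**Definition 1.2.** An eventually positive density $f$ is subexponential ($f\in SD$) if $f(x-y)\sim f(x)$ for every $y$ and $f_2(x)\sim2f(x)$.

These classes go back to Chistyakov [3] and to Chover, Ney and Wainger [4]. The following facts can be found in [6]. The class $\mathcal S$ does not depend on $m$. If $f\in SD$, then $f(x-y)\sim f(x)$ locally uniformly in $y$, $h\to0$, and $f_j\sim jf$ for every $j$. Regularly varying densities, lognormal densities and Weibull densities with shape below one belong to $SD$.

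Willekens [16] introduced an estimator $U_n$ of $R(x_n)$, where $\bar F(x_n)=k/n$. For smooth subexponential densities and $k/\log^3n\to\infty$, he stated that $U_n\to m$ almost surely (under some further regularity) and that
$$\sqrt k\,(U_n-R(x_n))\xrightarrow{d}N(0,4m^2).\tag{1.1}$$
His method combines projection at the fixed level $x_n$ with the Bahadur representation of Watts [14]. Willekens and Veraverbeke [17] returned to the problem. We know that memorandum only from its abstract, which announces asymptotic normality by way of a representation in probability for intermediate order statistics. Related diagnostics at a fixed threshold are studied in [1] and [8]. The use of the empirical d.f. for rare-event probabilities of sums is examined in [7].

Statement (1.1) is not correct: its left side tends to zero for every $f\in SD$ (Proposition 5.1). The estimator is thus more accurate than was claimed, and its limit law has to be sought on a finer scale.

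Our main result, Theorem 4.1, supplies that law. Under a derivative condition (A), which does not require subexponentiality, $k(U_n-R(x_n))/s_n$ is asymptotically standard normal if an explicit sequence $s_n$ diverges. Under a further condition (B), divergence of $s_n$ is necessary, and the limits for bounded $s_n$ are identified. Both conditions follow from the smoothness assumptions used in [16], and no lower bound on the growth of $k$ is imposed. For the usual subexponential models with finite mean, the rate of the normal limit is $\sqrt{k/h(x_n)}$, and that limit holds exactly when $nf(x_n)\to\infty$.

The proof conditions on the order statistic, a classical device, and applies Hoeffding's decomposition [13] to the observations below it. Normal and non-normal limits for U-statistics with varying kernels are familiar from [5] and [9]. The particular difficulty here is to show that the conditional variance is stable as the random threshold moves. This is done by a differential inequality (Lemma 4.3).

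Section 2 defines the statistic and the conditions. Section 3 treats strong consistency and Section 4 the limit laws. Section 5 gives explicit rates, a studentized version and the stable limit.

## 2. Definition of the statistic

Let $X_1,X_2,\dots$ be i.i.d. with d.f. $F$. The sequence $k=k_n$ is always *intermediate*, meaning that $k\to\infty$ and $q:=k/n\to0$. Choose $x_n$ with $\bar F(x_n)=q$, and let $T=T_n=X_{n-k:n}$. The statistic of [16] is
$$U_n=\frac nk\binom nm^{-1}\sum_{i_1<\dots<i_m\le n}I(X_{i_1}+\dots+X_{i_m}>T).$$
Since $\bar F(T)$ has a Beta$(k+1,n-k)$ law,
$$\xi_n:=\frac{n\bar F(T)-k}{\sqrt k}\xrightarrow{d}N(0,1).\tag{2.1}$$

Put $G=F^{*(m-1)}$, with density $g=f_{m-1}$ when $f$ exists. For $0\le u\le t$ define
$$\phi_t(u)=F(t)^{m-1}-G(u),$$
$$D(t)=\int_0^t\phi_t(t-y)\,dF(y)=F(t)^m-F^{*m}(t),\qquad Q(t)=\int_0^t\phi_t(t-y)^2\,dF(y).$$
Thus $0\le\phi_t\le\bar G$, and $D(t)$ is the probability that a sum of $m$ observations exceeds $t$ although no term does. On that event some term exceeds $t/m$. Hence, by the Cauchy–Schwarz inequality,
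$$D(t)\le m\int_{t/m}^t\phi_t(t-y)\,dF(y)\le m\sqrt{\bar F(t/m)Q(t)},\qquad D^2\le Q\le D\to0.\tag{2.2}$$
Where $f>0$ we set
$$\tau=f_m/f-mF^{m-1},\qquad\text{so that}\qquad D'=-\tau f.$$

We use two conditions.

**(A)** $F$ has a density $f$. On some half-line $f$ is positive, $f$ and $f_m$ are differentiable, and for a constant $M$,
$$|f'|\le Mhf,\qquad |f_m'|\le Mh(f+f_m).$$

**(B)** $(f_m/f)'=o(h)$ at infinity.

As $f=o(h)$, condition (B) is the same as $\tau'=o(h)$. The first bound in (A) gives
$$|(1/h)'|\le M+1,\qquad 1/h(t)=O(t).\tag{2.3}$$

**Theorem 2.1.** *Let $f$ be eventually positive and continuously differentiable. Suppose that $\bar Ff'/f^2$ has a finite limit and that $h$ is regularly varying. Then (A) holds. If also $f\in SD$, then (B) holds.*

**Proof.** The first bound in (A) is immediate. Take a $C^1$ function $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,1/(3m)]$ and to $1$ on $[1/(2m),\infty)$. For a fixed large $t$, put $f^+(y)=f(y)\chi(y/t)$ and $f^-=f-f^+$.

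Write $\times$ for convolution of densities. The $m$-fold convolution of $f^-$ vanishes beyond $t/2$. Telescoping therefore gives, near $t$,
$$f_m=f^+\times\nu,\qquad \nu=\sum_{j=0}^{m-1}(f^-)^{\times j}\times f^{\times(m-1-j)}.$$
Here $0\le\nu\le mg$, with equality on the right on $[0,t/(3m)]$. So $f_m$ is differentiable at $t$, and
$$f_m'(t)=\int_0^t(f^+)'(t-u)\,\nu(u)\,du.\tag{2.4}$$
By (2.3) and the uniform convergence theorem [2], $|(f^+)'(y)|\le Ch(t)f(y)$ for $y\le t$, with $C$ independent of $t$. This proves (A).

Let $f\in SD$ and fix $K$. Uniformly for $u\le K$ we have $f'(t-u)=f'(t)+o(h(t)f(t))$. Hence the range $u\le K$ contributes $mG(K)f'(t)+o(h(t)f(t))$ to (2.4). The rest is at most a constant times
$$h(t)\int_K^{t-K}f(t-u)g(u)\,du=h(t)f(t)\{m-G(K)-(m-1)F(K)+o(1)\}.$$
Letting $K\to\infty$ gives $f_m'=mf'+o(hf)$. Together with $f_m\sim mf$, this is (B). □

**Remarks.**

1. Theorem 2.1 gives (A) for all Pareto, lognormal, Weibull and gamma laws. It gives (B) for the Pareto and lognormal laws and for Weibull laws with shape below one.

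2. The first bound in (A) is part of hypothesis (2.2) of [16]. The other smoothness assumption used there is $f_m'\sim mf'$. For $m=2$ this is hypothesis (4.1) of [16]. For larger $m$ it is drawn there from [11, Lemma 3.1.3]; the constant is printed as $m+1$, but $f_m\sim mf$ forces it to be $m$. These assumptions imply (A), and they give $(f_m/f)'=o(|f'|/f)$, which implies (B).

## 3. Strong consistency of $U_n$

**Theorem 3.1.** *Let $F$ be continuous and let $k_n$ be intermediate with $k_n/\log\log n\to\infty$. Then*
$$U_n/R(T_n)\to1\quad a.s.$$
*In particular, $U_n\to m$ a.s. for every continuous $F\in\mathcal S$. If moreover $k_{n+1}/k_n\to1$, then $U_n\to m$ a.s. only if $F\in\mathcal S$.*

**Proof.** We use Wellner's ratio theorem [15]. It says that if $E_n$ is the uniform empirical d.f., $\delta_n\to0$ and $n\delta_n/\log\log n\to\infty$, then $\sup_{\delta_n\le s\le1}|E_n(s)/s-1|\to0$ a.s. Monotonicity of $\delta_n$ or $n\delta_n$ is immaterial, since one can pass to a smaller sequence that has it.

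Let $F_n$ be the empirical d.f. of the sample and let $\bar F(z_n)=q/2$. Almost surely there are $\varepsilon_n\to0$ with
$$(1-\varepsilon_n)\bar F(x)\le\bar F_n(x)\le(1+\varepsilon_n)\bar F(x),\qquad x\le z_n.$$
Since $\bar F_n(T)=q$, eventually $T<z_n$, and $\bar F(T)\sim q$.

For any d.f. $H$ on $[0,\infty)$ we have $\overline{F_n*H}(x)=\int\bar F_n(x-y)\,dH(y)$. For $x\le z_n$ this lies between $(1-\varepsilon_n)\overline{F*H}(x)$ and $(1+\varepsilon_n)\overline{F*H}(x)$. Replacing the $m$ factors one at a time gives
$$\overline{F_n^{*m}}(T)\sim\overline{F^{*m}}(T).$$
The proportion of $m$-tuples with a repeated index is at most $\binom m2/n$. Hence $|qU_n-\overline{F_n^{*m}}(T)|\le\binom m2/n=o(q)$. As $R\ge1$, the first assertion follows.

For the converse, fix a sample path on which these relations hold and $U_n\to m$. For large $x$ let $n$ be the last index with $T_n\le x$. Then
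$$\overline{F^{*m}}(T_{n+1})/\bar F(T_n)\le R(x)\le\overline{F^{*m}}(T_n)/\bar F(T_{n+1}).$$
Both bounds tend to $m$, because $\bar F(T_n)\sim\bar F(T_{n+1})$. □

## 4. Asymptotic normality of $U_n$

Put
$$\lambda_n=nf(x_n),\qquad\kappa=\int_0^\infty\bar G(u)^2du\in(0,\infty],$$
$$a_n=m\sqrt{nQ(x_n)},\qquad b_n=\sqrt k\,\tau(x_n),\qquad s_n=\sqrt{a_n^2+b_n^2}.$$

**Theorem 4.1.** *Let $F$ satisfy (A) and let $k$ be any intermediate sequence.*

*(i) If $s_n\to\infty$, and in particular if $\lambda_n\to\infty$, then*
$$\frac k{s_n}\,(U_n-R(x_n))\xrightarrow{d}N(0,1).\tag{4.1}$$

*(ii) Assume (B) as well. If $s_n\to s<\infty$ and $\lambda_n\to\lambda$, then $m^2\lambda\kappa\le s^2$ and $k(U_n-R(x_n))\xrightarrow{d}\Lambda$, where*
$$\log Ee^{i\theta\Lambda}=im\theta+\lambda\int_0^\infty\big(e^{i\theta m\bar G(u)}-1-i\theta m\bar G(u)\big)du-\frac{\theta^2}2\,(s^2-m^2\lambda\kappa).\tag{4.2}$$
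*Terms carrying the factor $\lambda$ are read as zero when $\lambda=0$.*

*(iii) Under (B), relation (4.1) holds if and only if $s_n\to\infty$.*

The proof also works along subsequences, so under (A) and (B) every intermediate sequence is covered. The variable $\Lambda$ is the sum of the constant $m$, a compensated Poisson shot noise and an independent normal variable. It is not normal if $\lambda>0$.

We split the statistic into a part generated below $T$ and a part generated by $T$ itself, and control these in three lemmas.

Let $N=n-k-1$, and let $Y_1,\dots,Y_N$ be the observations below $T$ in order of appearance. Given $T=t$, they are i.i.d. with d.f. $F/F(t)$ on $[0,t]$. Let $W$ be the proportion of their $m$-subsets with sum above $T$. Given $T=t$, this is a U-statistic whose mean and first projection are
$$p(t)=D(t)/F(t)^m,\qquad\psi_t(y)=\phi_t(t-y)/F(t)^{m-1}\in[0,1].$$
Define
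$$L_n=m\sum_{i=1}^N\big(\psi_T(Y_i)-p(T)\big),\qquad\Delta_n=N\big(p(T)-p(x_n)\big).$$

**Lemma 4.2.** *For every continuous $F$,*
$$k(U_n-R(x_n))=m+(1+o(1))(L_n+\Delta_n)+o_P(1),\tag{4.3}$$
*and* $\operatorname{Var}(L_n\mid T)=(1+o_P(1))\,m^2nQ(T)$.

**Proof.** The observations are positive. So every $m$-subset that contains one of the $k+1$ largest has sum above $T$. With $c_n=\binom Nm/\binom nm$ this gives
$$qU_n=1-c_n(1-W).\tag{4.4}$$
Also $qR(x_n)=1-(1-q)^m(1-p(x_n))$. Therefore
$$k(U_n-R(x_n))=n\{(1-q)^m-c_n\}(1-p(x_n))+nc_n(W-p(x_n)).$$
From $c_n=\prod_{j=0}^{m-1}(1-\frac{k+1}{n-j})$ we get $n\{(1-q)^m-c_n\}=m+O(q)$ and $nc_n\sim N$.

Given $T$, the kernel of $W$ has second moment $p(T)$. By Hoeffding's decomposition [13, Chapter 5], $N(W-p(T))-L_n$ has conditional second moment at most $Cp(T)$, which tends to zero in probability. This proves (4.3).

Finally, $\operatorname{Var}(L_n\mid T)=m^2N\{Q(T)/F(T)^{2m-1}-p(T)^2\}$, and $p^2=o(Q)$ by (2.2). □

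**Lemma 4.3.** *Under (A) there are $c,C>0$ such that, for all large $t$ (almost all in (4.7)),*
$$Q\ge c\min(f,\bar F),\tag{4.5}$$
$$|\tau'|\le Ch(1+|\tau|),\tag{4.6}$$
$$|(\sqrt Q)'|\le Ch\big(\sqrt Q+|\tau|\sqrt{\bar F}+\bar F\big).\tag{4.7}$$

**Proof.** Condition (A) gives $|(f_m/f)'|\le2Mh(1+f_m/f)$, and (4.6) follows.

In the rest of the proof, functions written without an argument are evaluated at $t$, and $\phi=\phi_t$. Put $w=\varepsilon/h$. By (2.3) we can fix $\varepsilon>0$ so small that, for large $t$, we have $w<t/2$ and $h(y)\le2h$ on $[t-w,t]$. Decreasing $\varepsilon$ if necessary, (A) then yields
$$f/2\le f(y)\le2f,\qquad|f'(y)|\le4Mhf\qquad(t-w\le y\le t).\tag{4.8}$$
Consequently
$$\int_0^w\phi(u)^2du\le2Q/f.$$
Since $\phi$ is nonincreasing, $\phi_t(1)\to\bar G(1)>0$ and $fw=\varepsilon\bar F$, this proves (4.5). With $\rho=\sqrt{Q/\bar F}$, it also gives
$$\phi(w)\le C\rho,\qquad h\int_0^w\phi(u)^j\,du\le C\rho^j\quad(j=1,2),\tag{4.9}$$
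where the case $j=1$ uses the Cauchy–Schwarz inequality.

We have $\phi'=-g$ a.e. and $\phi(0)=F^{m-1}$. Integration by parts, (4.8) and (4.9) show that, for $j=1,2$,
$$\begin{aligned}j\int_0^w\phi(u)^{j-1}g(u)f(t-u)\,du&=F^{j(m-1)}f-\phi(w)^jf(t-w)-\int_0^w\phi(u)^jf'(t-u)\,du\\&=F^{j(m-1)}f+O(f\rho^j).\end{aligned}\tag{4.10}$$

Let $\mu$ be the measure on $\{y_i\ge0,\ y_1+\dots+y_m=t\}$ with density $\prod_{i=1}^m f(y_i)$ relative to $dy_1\cdots dy_{m-1}$. It is symmetric and, for a.e. $t$, has total mass $f_m$. The identity
$$Q=F^{2m-1}-2F^{m-1}F^{*m}+(G^2)*F$$
shows that $Q$ is absolutely continuous. Differentiating it gives, for a.e. $t$,
$$Q'=F^{2m-2}f+2(m-1)F^{m-2}fD-2\int\phi(t-y_1)\,d\mu.\tag{4.11}$$

The sets $E_i=\{y_i>t-w\}$, $1\le i\le m$, are disjoint. Let $E_0$ be the complement of their union. We evaluate the last term of (4.11) on each of these sets.

On $E_1$, (4.10) with $j=2$ gives
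$$2\int_{E_1}\phi(t-y_1)\,d\mu=F^{2m-2}f+O(f\rho^2).$$
This cancels the first term of (4.11).

On $E_i$ with $i\ge2$, bound $f(y_i)$ by $2f$ and integrate over the other coordinates. This gives
$$\int_{E_i}\phi(t-y_1)\,d\mu\le2fD.$$

On $E_0$ we have $\phi(t-y_1)\le\phi(w)\le C\rho$. By symmetry and (4.10) with $j=1$,
$$\mu(E_0)=f_m-m\mu(E_1)=f\tau+O(f\rho).$$

Collecting terms and using $D\le\sqrt Q$, we obtain
$$|Q'|\le Cf\big(\rho^2+|\tau|\rho+\sqrt Q\big).$$
Substituting $f=h\bar F$ and dividing by $2\sqrt Q$ gives (4.7). □

**Lemma 4.4.** *Under (A),*
$$m^2nQ(T)=a_n^2+o_P(1+s_n^2),\qquad\Delta_n=b_n\xi_n+o_P(s_n)+O_P(1).$$
*If (B) also holds, the term $O_P(1)$ is $o_P(1)$.*

**Proof.** Let $J$ be the closed interval with endpoints $x_n$ and $T$. By (2.1),
$$\int_Jh=|\log(\bar F(T)/q)|=O_P(k^{-1/2}),$$
and $\bar F/q\to1$ in probability, uniformly on $J$. We apply Gronwall's inequality to (4.6). Since $|\tau(x_n)|\le s_n/\sqrt k$, it gives
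$$\sqrt k\,\sup_J|\tau-\tau(x_n)|=O_P(1+s_n/\sqrt k).\tag{4.12}$$
Under (B) the left side is $o_P(1)$.

In particular $\sqrt k\sup_J|\tau|=O_P(1+s_n)$. Gronwall's inequality applied to (4.7) now gives
$$\sup_J\big|\sqrt{nQ}-\sqrt{nQ(x_n)}\big|=O_P\big(k^{-1/2}(1+s_n+q\sqrt n)\big)=o_P(1+s_n),\tag{4.13}$$
because $q\sqrt{n/k}=\sqrt q$. This proves the first assertion.

Next,
$$p'=-f\,\frac{\tau+mD/F}{F^m},\tag{4.14}$$
and $\int_{x_n}^Tf=-\sqrt k\,\xi_n/n$. By the mean value theorem there is a point $t\in J$ with
$$\Delta_n=\frac Nn\,\sqrt k\,\xi_n\,\frac{\tau(t)+mD(t)/F(t)}{F(t)^m}.$$
By (2.2) and (4.13), $\sqrt k\,D(t)\le\sqrt q\sqrt{nQ(t)}=o_P(1+s_n)$. The second assertion now follows from (4.12). □

**Proof of Theorem 4.1.** By (4.5),
$$s_n^2\ge c\min(\lambda_n,k).\tag{4.15}$$

(i) If $\lambda_n\to\infty$, then $s_n\to\infty$ by (4.15). Assume $s_n\to\infty$. By Lemmas 4.2 and 4.4, the left side of (4.1) equals
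$$(1+o(1))(L_n+b_n\xi_n)/s_n+o_P(1).$$
Given $T$, the variable $L_n$ is a sum of i.i.d. centred terms bounded by $m$, with total variance $a_n^2+o_P(s_n^2)$. The usual third-order expansion gives
$$E(e^{i\theta L_n/s_n}\mid T)=\exp\{-\theta^2a_n^2/(2s_n^2)\}+o_P(1).$$
Since $\xi_n$ is a function of $T$ and satisfies (2.1), the characteristic function of $(L_n+b_n\xi_n)/s_n$ tends to $e^{-\theta^2/2}$.

(ii) By (4.15), $\lambda<\infty$. The claimed limit depends only on $s$ and $\lambda$. We may therefore assume that $a_n\to a$ and $b_n\to b$, with $a^2+b^2=s^2$.

Condition (A) gives $|\log(f(T)/f(x_n))|\le M\int_Jh\to0$ in probability. So $h(T)=(1+o_P(1))\lambda_n/k\to0$. By (4.8), for each fixed $K$,
$$Nf(T-u)/F(T)\to\lambda,\qquad\psi_T(T-u)\to\bar G(u)\tag{4.16}$$
in probability, uniformly for $0\le u\le K$.

Put $\Psi=m\psi_T(Y_1)$, and let $E_T$ denote expectation given $T$. By Lemma 4.4 and (2.2),
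$$NE_T\Psi^2\to a^2,\qquad N(E_T\Psi)^2\to0$$
in probability. Comparing the first relation with (4.16) gives $m^2\lambda\kappa\le a^2$.

Let $e(z)=e^{iz}-1-iz+z^2/2$, so that $|e(z)|\le|z|^3/6$. Expanding the logarithm of $E_Te^{i\theta\Psi}$, we find
$$E_Te^{i\theta L_n}=\exp\{-\theta^2a^2/2+NE_T\,e(\theta\Psi)+o_P(1)\}.$$
By (4.16), the event $\{T-Y_1\le K\}$ contributes $\lambda\int_0^Ke(\theta m\bar G(u))\,du+o_P(1)$ to $NE_T\,e(\theta\Psi)$. On its complement $\Psi\le m\bar G(K)/F(T)^{m-1}$, so the contribution there is at most $C|\theta|^3\bar G(K)a^2+o_P(1)$. Letting $K\to\infty$ gives
$$E_Te^{i\theta L_n}\to\exp\Big\{-\frac{\theta^2a^2}2+\lambda\int_0^\infty e(\theta m\bar G(u))\,du\Big\}$$
in probability.

The limit is nonrandom, and $\Delta_n=b\xi_n+o_P(1)$ is a function of $T$. Hence $\Delta_n$ adds an independent $N(0,b^2)$ term in the limit. Together with (4.3), this gives (4.2).

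(iii) If $s_n\not\to\infty$, then (ii) applies along a subsequence. The variable $\Lambda$ has mean $m$ and variance $s^2$. If $s>0$, the left side of (4.1) converges along that subsequence to a law with mean $m/s\ne0$. If $s=0$, it tends to $+\infty$ in probability. In both cases (4.1) fails. □

## 5. Some comments and concluding remarks

**1.** The failure of (1.1) does not depend on any smoothness assumption.

**Proposition 5.1.** *If $f$ is eventually positive and $f_m\sim mf$, in particular if $f\in SD$, then for every intermediate $k$,*
$$s_n=o(\sqrt k)\qquad\text{and}\qquad\sqrt k\,(U_n-R(x_n))\xrightarrow{P}0.$$

**Proof.** Here $\tau\to0$, so $Q(t)\le D(t)=\int_t^\infty\tau f=o(\bar F(t))$. This gives $s_n=o(\sqrt k)$ and, by Lemma 4.2, $L_n=o_P(\sqrt k)$. By (4.14), $p'=o(f)$, so (2.1) gives $\Delta_n=o_P(\sqrt k)$. Now apply (4.3). □

The discrepancy comes from the Taylor expansion (4.4) of [16], where the derivative of $\overline{F^{*m}}$ is taken to be $f_m$ instead of $-f_m$. The two leading terms, which are added there, in fact cancel.

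**2.** The normalization is explicit under the second-order condition $D=O(f)$, which is of the kind studied by Omey and Willekens [11]. Let $\hat\psi_i$ be the proportion of $(m-1)$-subsets of $\{Y_j:j\ne i\}$ whose sum exceeds $T-Y_i$, and put $\hat s_n^2=m^2\sum_{i\le N}\hat\psi_i^2$.

**Corollary 5.2.** *Let $f\in SD$ satisfy (A), (B) and $D=O(f)$, and let $k$ be intermediate. Then $\kappa<\infty$ and $s_n^2\sim m^2\kappa\lambda_n$. The relation*
$$\sqrt{\frac k{h(x_n)}}\;(U_n-R(x_n))\xrightarrow{d}N(0,m^2\kappa)\tag{5.1}$$
*holds if and only if $\lambda_n\to\infty$. In that case also $k(U_n-R(x_n))/\hat s_n\xrightarrow{d}N(0,1)$. If instead $\lambda_n\to\lambda<\infty$, then $k(U_n-R(x_n))$ has the limit (4.2) without its last term.*

**Proof.** In $Q(t)=\int_0^t\phi_t(u)^2f(t-u)\,du$, the range $u\le K$ contributes $(1+o(1))f(t)\int_0^K\bar G^2$. The rest is at most $\bar G(K)D(t)\le C\bar G(K)f(t)$. Since $Q\le D=O(f)$, it follows that $\kappa<\infty$ and $Q\sim\kappa f$.

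To bound $\tau$ we use Landau's interpolation argument. Regard $D$ as a function of $v=\bar F(t)$. Its first derivative is $\tau$, and its second is $o(1/v)$ by (B). Hence, for $|\delta|\le v/2$,
$$0\le D+\tau\delta+o(\delta^2/v).$$
Since $h\to0$, we may take $\delta=-\operatorname{sgn}(\tau)Kv\sqrt h$. As $D\le Cvh$, this gives $\limsup|\tau|/\sqrt h\le C/K$ for every $K$. Thus $b_n^2=o(kh(x_n))=o(\lambda_n)$, and Theorem 4.1 yields all assertions except the studentized one.

Given $T$ and $Y_i$, the variable $\hat\psi_i$ is a U-statistic with mean $\psi_T(Y_i)$ and variance at most $(m-1)\psi_T(Y_i)/(N-1)$. So $\sum_i(\hat\psi_i-\psi_T(Y_i))^2=O_P(p(T))=o_P(1)$. If $\lambda_n\to\infty$, then by Lemma 4.4 the sum $\sum_i\psi_T(Y_i)^2$ has conditional mean $(1+o_P(1))\kappa\lambda_n$. Its conditional variance does not exceed that mean. Hence $\hat s_n/s_n\to1$ in probability. □

The condition $D=O(f)$ can be checked by a bound in the manner of Pitman [12]. Suppose that eventually $-f'/f\le\eta$, where $\eta\ge0$ is nonincreasing on $(0,\infty)$ and $\int(1+y)e^{y\eta(y)}dF(y)<\infty$. Put $S=X_2+\dots+X_m$. On the event defining $D(t)$, if $X_1$ is the largest term, then $X_1\in(t-S,t]$ and $X_1>t/m$. For large $t$ it follows that $f(X_1)\le f(t)\prod_{i=2}^me^{X_i\eta(X_i)}$. Therefore
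$$D(t)\le mf(t)\,E\Big[S\prod_{i=2}^me^{X_i\eta(X_i)}\Big]=O(f(t)).$$
Corollary 5.2 thus covers Pareto laws with index above one, lognormal laws, and Weibull laws with shape below one.

Under the hypotheses of Corollary 5.2, the centring $R(x_n)$ in (5.1) can never be replaced by $m$. Indeed, $D=O(f)$ and Fatou's lemma give $\int\bar G<\infty$, so $F$ has finite mean. By (2.3), $nq^2/\lambda_n=O(x_n\bar F(x_n))\to0$. Hence
$$k(R(x_n)-m)=nD(x_n)+O(nq^2)\ge(\kappa+o(1))\lambda_n,$$
which is of larger order than $\sqrt{\lambda_n}$ when $\lambda_n\to\infty$.

**3.** For regularly varying tails, [16, Corollary 5.2] asserts a normal limit centred at $m$ when $k$ grows slowly. For regularly varying densities with tail index above one, the true limit in the range $\lambda_n\to0$ is stable. Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit Poisson process on $(0,\infty)$. For $\alpha>1$, the series $\sum_j\Gamma_j^{-\alpha}$ is positive stable with index $1/\alpha$; see LePage, Woodroofe and Zinn [10], whose truncation argument we follow.

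**Theorem 5.3.** *Let $f$ be regularly varying with index $-\alpha-1$, where $\alpha>1$, and let $k$ be intermediate. If $\lambda_n\to0$, then, with $d_n=\bar F(1/\lambda_n)$,*
$$\frac{k(U_n-m)-m}{m(m-1)\,d_n}\xrightarrow{d}\sum_{j\ge1}\Gamma_j^{-\alpha}.$$
*If (A) and (B) hold, then for an arbitrary intermediate $k$ some deterministic centring and scaling make $U_n$ asymptotically standard normal if and only if $\lambda_n\to\infty$.*

**Proof.** We use the theorems of Karamata and Potter [2]. Suppose $\lambda_n\to0$. We have $1/\lambda_n\sim x_n/(\alpha k)$, so $d_n/q\ge k^{\beta}$ eventually, for some $\beta>1$. Hence $kq=o(d_n)$ and $nd_n\to\infty$. By (4.4),
$$k(U_n-m)-m=(1+o(1))NW+O(kq),$$
so it suffices to treat $NW$.

Since $T/x_n\to1$ in probability, we may condition on $T=t_n$ with $t_n\sim x_n$. Fix $K$, and call $Y_i$ *near* if $T-Y_i<K/\lambda_n$. The points $\lambda_n(T-Y_i)$ are i.i.d., and their intensity tends to one uniformly on $[0,K]$. So the rescaled near points converge in law to $\{\Gamma_j:\Gamma_j<K\}$. We classify the subsets counted in $W$ by their number of near points.

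A subset with no near point and with sum above $T$ has a member in $(T/m,\,T-K/\lambda_n]$. The expected contribution of such subsets to $NW$ is therefore at most
$$CN\int_{T/m}^{T-K/\lambda_n}\bar G(T-y)f(y)\,dy\le C'\lambda_n\int_{K/\lambda_n}^\infty\bar G(u)\,du=(C''+o(1))K^{1-\alpha}d_n,$$
with constants independent of $K$.

Subsets with two or more near points contribute $O_P(1/n)=o_P(d_n)$.

For subsets with exactly one near point, condition also on the near points. The remaining observations are i.i.d., with a law at total variation distance $O(q)=o(d_n)$ from $F$. Consider a near point $T-u/\lambda_n$. The proportion of $(m-1)$-subsets of the remaining observations with sum above $u/\lambda_n$ has mean
$$\bar G(u/\lambda_n)+o(d_n)=(m-1+o(1))u^{-\alpha}d_n$$
and variance $O(d_n/n)=o(d_n^2)$. Both estimates are uniform for $u$ in compact subsets of $(0,K]$. This proportion enters $NW$ with weight $m+o_P(1)$.

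After division by $m(m-1)d_n$, the subsets containing a near point thus give the limit $\sum_{\Gamma_j<K}\Gamma_j^{-\alpha}$. Letting $K\to\infty$ proves the first assertion.

For the second, note that $f\in SD$ and that (2.2) gives $D(t)\le Cf(t)\int\bar G$. So Corollary 5.2 applies and gives normality when $\lambda_n\to\infty$. Otherwise $\lambda_n\to\lambda<\infty$ along a subsequence. A nondegenerate, non-normal limit is then given by Corollary 5.2 if $\lambda>0$, and by the first assertion if $\lambda=0$. Convergence of types excludes a normal limit. □

For the Pareto tail $\bar F(x)=x^{-\alpha}$, $x\ge1$, with $\alpha>1$, we have $\lambda_n=\alpha k^{1+1/\alpha}n^{-1/\alpha}$. The limit is normal, shot noise or stable according as $k/n^{1/(\alpha+1)}$ tends to infinity, to a positive constant or to zero. In the normal range the rate is of order $\sqrt k\,(n/k)^{1/(2\alpha)}$.

**4.** When $s_n\to0$, the limit in Theorem 4.1(ii) is the constant $m$. We have determined the fluctuations around this constant only in the setting of Theorem 5.3. We also do not claim that the $\log\log n$ condition of Theorem 3.1 is necessary.
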